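\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Convergence for Two-Chain Adaptive Metropolis-Hastings Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence result of Tran, Pitt and Kohn (2013). The result concerns a Markov chain whose transition kernels may change at every step, but which all preserve the target and dominate a fixed multiple of it. Such a chain converges geometrically and satisfies a strong law of large numbers. We obtain the strong law by checking, in two lines, that one explicit set of functions is preserved by a weighted step of the chain. The argument needs no multi-step mixing estimate, covariance calculation, subsequence, martingale or regeneration. The only limit theorem used is the first Borel-Cantelli lemma.

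\medskip\noindent\textbf{Keywords.} Adaptive sampling; Doeblin condition; Inhomogeneous Markov chain; Strong law of large numbers.
\end{abstract}

\section{Introduction}

Consider a Metropolis-Hastings sampler for a target $\Pi$ whose proposal is revised as the run proceeds. Convergence is usually secured by making the revisions die out; see \citet{RR07}. \citet{TPK13}, referred to below as TPK, instead learn the proposal from a separate trial chain. Given the trial chain, their main chain is Markov, and its kernels $p_i$ preserve $\Pi$ and satisfy $p_i(x,\cdot)\ge\beta\Pi(\cdot)$.

Their main theoretical result has two parts: a geometric bound in total variation (their Theorem~1) and a strong law for bounded functions (their Theorem~2). Most of the work lies in the second part. TPK split each kernel, derive a formula for the $n$-step law, and use a four-part moment lemma to bound the variance of the sample mean. They then refer to \citet{GS01} for the passage to almost sure convergence.

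The contribution of this article is a simpler proof of the strong law. It rests on the set of functions
\[
K=\{u:\ 0\le u\le1,\ \Pi(u)\le1-m\}.
\]
Applying $p_i$ to a member of $K$ keeps its mean and brings all its values down to at most $1-\beta m$. This leaves room to multiply by a weight $w$ that is close to $1$. If the mean of $w$ is slightly below $1$, the product is again in $K$. Hence $\E[w(x_1)\cdots w(x_n)]$ is bounded in $n$, and an exponential weight gives the strong law.

The total variation bound is not needed for this. We prove it in a few lines by the classical contraction argument going back to \citet{D37}, and claim no novelty for that part. Section~\ref{sec:framework} states the results, Section~\ref{sec:acmh} applies them to the sampler of TPK, and Section~\ref{sec:discussion} compares the proof with the shortest alternatives. All proofs are in the Appendix.

\citet{HHH09} obtain the same total variation bound for an adaptive independence sampler. \citet{LV24} give an accessible martingale treatment of adaptive sampling; for external adaptation that does not wane, their Proposition~23 gives a weak law. \citet{LY26} prove a strong law for inhomogeneous chains under more general drift and minorization conditions, using splitting and coupling.

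\citet{GO02} and \citet{P15} prove exponential tail bounds for uniformly ergodic chains, by the Poisson equation and by Marton couplings respectively. Such bounds imply strong laws. Our proof also yields a tail bound, but bounds of this order are known with better constants \citep{P15}.

\citet{H08} and \citet{CLLM12} are the closest in method. They bound an exponential moment by applying the kernel and a weight alternately. They follow the components of a vector parallel and orthogonal to the stationary distribution, and solve the resulting recursion. \citet{K26} gives a short operator proof of the sharp Hoeffding inequality under a spectral gap. We borrow the use of exponential moments and of alternating products from this literature. What is new, to our knowledge, is that the set $K$ can replace the spectral estimates and the recursion.

\section{The sampling framework}\label{sec:framework}

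\subsection{The two-chain setting}\label{sec:setting}

Let $\Pi$ be a probability measure on a measurable space $(E,\mathcal E)$. Let $\{x_n,\ n\ge0\}$ be a Markov chain with an arbitrary initial distribution, which moves from $x_{i-1}$ to $x_i$ according to a kernel $p_i$. Write $\P^n(x_0,\cdot)$ for the law of $x_n$ given $x_0$. All functions are measurable, and for bounded $u$ we put
\[
\Pi(u)=\int u\,d\Pi,\qquad p_iu(x)=\int p_i(x,dz)\,u(z).
\]
Throughout, each $p_i$ leaves $\Pi$ invariant. This is also the setting of TPK, whose kernels are Metropolis-Hastings kernels with target $\Pi$ and whose proofs use the invariance.

In the two-chain algorithm the kernels are random. They are computed from a trial chain that never uses the iterates or the random numbers of the main chain. Conditioning on the whole trial chain, including its initial history, therefore gives the setting above. The constants in the bounds below do not depend on the trial chain, so the conclusions also hold unconditionally.

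\subsection{Ergodicity and the strong law}

The hypothesis is that, for some $0<\beta<1$,
\begin{equation}\label{eq:minor}
p_i(x,A)\ge\beta\,\Pi(A)\qquad\text{for all } i\ge1,\ x\in E,\ A\in\mathcal E.
\end{equation}
We use the larger of the two usual normalizations of total variation, $\|\mu-\Pi\|_{\rm TV}=2\sup_A|\mu(A)-\Pi(A)|$.

\begin{theorem}[Ergodicity]\label{thm:erg}
Under \eqref{eq:minor}, for every $x_0\in E$ and $n\ge1$,
\[
\|\P^n(x_0,\cdot)-\Pi\|_{\rm TV}\le2(1-\beta)^n.
\]
\end{theorem}

\begin{theorem}[Strong law of large numbers]\label{thm:slln}
Let $h$ be bounded and put $S_n=\sum_{i=1}^nh(x_i)$. Under \eqref{eq:minor}, $S_n/n\to\Pi(h)$ almost surely. Moreover, if $0\le h\le1$ and $\varepsilon>0$, then
\begin{equation}\label{eq:tail}
\P\big(S_n/n\ge\Pi(h)+2\varepsilon\big)\le2e^{-n\beta\varepsilon^2/5}.
\end{equation}
\end{theorem}

These are Theorems~1 and~2 of TPK, with \eqref{eq:tail} added. In the proof of Theorem~\ref{thm:slln}, the dependence between the iterates enters only through the next lemma.

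\begin{lemma}[Products of weights]\label{lem:weights}
Assume \eqref{eq:minor} and let $0<m<1$. If a function $w$ satisfies $|w-1|\le\beta m$ and $\Pi(w)\le1-\beta m^2$, then
\[
\E\big[w(x_1)\cdots w(x_n)\big]\le\frac1{1-m}\qquad\text{for all } n\ge1.
\]
\end{lemma}

The following corollary covers the five cases in Corollary~1 of TPK. From here on $\Pi$ has density $\pi$, and a proposal made from a state with $\pi(x)=0$ is always accepted.

\begin{corollary}\label{cor:mh}
Theorems~\ref{thm:erg} and~\ref{thm:slln} apply when the $p_i$ have any of the following forms, with $\omega\beta$ in place of $\beta$ in (ii) and (iii).
\begin{itemize}
\item[(i)] A Metropolis-Hastings kernel whose proposal density satisfies $q_i(z|x)\ge\beta\pi(z)$ for all $x,z$.
\item[(ii)] A Metropolis-Hastings kernel whose proposal is a mixture giving weight $\omega>0$ to a density as in (i).
\item[(iii)] A mixture of $\Pi$-invariant kernels giving weight $\omega>0$ to a kernel as in (i).
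\item[(iv)] A finite composition of $\Pi$-invariant kernels, at least one of which is as in (i).
\end{itemize}
\end{corollary}

\section{Application to the ACMH sampler}\label{sec:acmh}

The adaptive correlated Metropolis-Hastings (ACMH) sampler of TPK works on $\mathbb R^d$ with the mixture
\[
q^*=\beta_0g_0+(1-\beta_0)\sum_{k=1}^G\omega_k\zeta_k,\qquad 0<\beta_0<1.
\]
Here $g_0$ is a heavy-tailed density. The weights $\omega_k$ and the multivariate $t$ densities $\zeta_k=t_d(\mu_k,\Sigma_k,\nu_k)$ are fitted to the trial chain and may change with the iteration.

With probability $\delta$ the proposal $z$ is drawn from $q^*$. Otherwise a component of $q^*$ is selected according to its conditional probability given the current state $x$. If the component is $g_0$, then $z$ is drawn from $g_0$. If it is $\zeta_k$, one of two moves is made.
\begin{itemize}
\item[(a)] A block of coordinates is redrawn from its conditional law under $\zeta_k$, given the other coordinates.
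\item[(b)] For a correlation $\rho\in(-1,1)$, the proposal is drawn from
\[
t_d\Big((1-\rho)\mu_k+\rho x,\ \ (1-\rho^2)\frac{\nu_k+(x-\mu_k)'\Sigma_k^{-1}(x-\mu_k)}{\nu_k+d}\,\Sigma_k,\ \ \nu_k+d\Big).
\]
\end{itemize}
Given $k$, the type of move, the block and $\rho$ are chosen independently of $x$. The proposal is accepted with probability $\min\{1,r(z)/r(x)\}$, where $r=\pi/q^*$. At preassigned iterations this step is followed by a random walk Metropolis-Hastings step with target $\Pi$.

\begin{corollary}\label{cor:acmh}
Suppose that $g_0\ge c\pi$ and that $\delta\ge\delta_*$ at every iteration, for constants $c,\delta_*>0$. Then Theorems~\ref{thm:erg} and~\ref{thm:slln} hold for the ACMH sampler with $\beta=\delta_*\beta_0c$, whatever the history of the trial chain.
\end{corollary}

Taking $c=\beta_0$ gives Corollary~2 of TPK, whose implementation has $\delta_*=1/10$.

\section{Discussion}\label{sec:discussion}

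The variance proof of TPK can be shortened by centering $h$ at the outset, so the fair comparison is with each known route in its shortest form.

The second moment route needs Theorem~\ref{thm:erg} from every starting time, a covariance bound and a double sum. The resulting tail bound of order $1/n$ is not summable, so it also needs a subsequence and an interpolation between its terms. The martingale route \citep{GO02,SV05} needs the same multi-step estimate, a solution of the Poisson equation, a decomposition of $S_n$, and a limit theorem or inequality for martingales. The regeneration route needs an enlarged chain and a strong law for tours that are independent but not identically distributed. The spectral route needs an $L^2$ gap, an estimate for the perturbed operator, and a separate step for a chain started at a point.

The present proof consists of a one-step check on $K$, a choice of weight, and Markov's inequality with the Borel-Cantelli lemma. It also gives more than the second moment route, namely the exponential bound \eqref{eq:tail}. The saving comes from the fact that the minorizing measure in \eqref{eq:minor} is the invariant measure itself. For $v\ge0$, the single number $\Pi(v)$ is then preserved by $p_i$ and also controls $p_iv$ from below. Several of the works cited above treat weaker hypotheses, and we do not claim to simplify them in that generality.

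\section*{Appendix}

Invariance and \eqref{eq:minor} say that, for every bounded $v\ge0$,
\begin{equation}\label{eq:facts}
\Pi(p_iv)=\Pi(v)\qquad\text{and}\qquad p_iv\ge\beta\,\Pi(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
If $g$ is bounded, $\Pi(g)=0$ and $g\le b$, then \eqref{eq:facts} with $v=b-g$ gives $\Pi(p_ig)=0$ and $p_ig\le(1-\beta)b$. Start from $g=1_A-\Pi(A)$ and $b=1$, and apply $p_n,\dots,p_1$ in turn. This gives $\P^n(x_0,A)-\Pi(A)\le(1-\beta)^n$. Replacing $A$ by its complement gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $K=\{u:0\le u\le1,\ \Pi(u)\le1-m\}$. Take $u\in K$ and put $v=p_i(1-u)$. By \eqref{eq:facts}, $\Pi(v)\ge m$ and $\beta m\le v\le1$. Hence $w\cdot p_iu=w(1-v)$ is again in $K$, because
\begin{gather*}
0\le w(1-v)\le(1+\beta m)(1-\beta m)\le1,\\
\Pi(w)-\Pi(wv)\le(1-\beta m^2)-(1-\beta m)m=1-m.
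\end{gather*}
Now start from the constant $u_{n+1}=1-m\in K$ and put $u_i=w\cdot p_{i+1}u_{i+1}\in K$ for $i=n,\dots,1$. By the Markov property,
\[
(1-m)\,\E\big[w(x_1)\cdots w(x_n)\big]=\E\,u_1(x_1)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
After an affine change we have $0\le h\le1$. We may assume $\Pi(h)+\varepsilon\le1$, since otherwise the event in \eqref{eq:tail} is empty. Then $f=h-\Pi(h)-\varepsilon$ has $|f|\le1$ and $\Pi(f)=-\varepsilon$. Put $s=\beta\varepsilon/5$, $m=2\varepsilon/5<1/2$ and $w=e^{sf}$. Since $1+y\le e^y\le1+y+y^2$ for $|y|\le1$,
\[
|w-1|\le2s=\beta m,\qquad \Pi(w)\le1-s\varepsilon+s^2\le1-\tfrac4{25}\beta\varepsilon^2=1-\beta m^2.
\]
Lemma~\ref{lem:weights} and Markov's inequality give $\P\big(\sum_{i=1}^nf(x_i)\ge n\varepsilon\big)\le2e^{-sn\varepsilon}$, which is \eqref{eq:tail}. This is summable in $n$, so the Borel-Cantelli lemma with $\varepsilon=1,\frac12,\frac13,\dots$ gives $\limsup S_n/n\le\Pi(h)$ almost surely. The same statement for $1-h$ gives $\liminf S_n/n\ge\Pi(h)$.
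\end{proof}

This completes the proof of the main result. The two remaining proofs only verify its hypotheses for particular samplers, by standard calculations that largely follow TPK.

\begin{proof}[Proof of Corollary~\ref{cor:mh}]
In (i), let $\alpha$ be the acceptance probability. The expression
\[
\pi(x)q_i(z|x)\alpha=\min\{\pi(x)q_i(z|x),\ \pi(z)q_i(x|z)\}
\]
is symmetric in $(x,z)$, so $\Pi$ is invariant. It is also at least $\beta\pi(x)\pi(z)$, so $q_i(z|x)\alpha\ge\beta\pi(z)$ when $\pi(x)>0$. The same holds when $\pi(x)=0$, because then $\alpha=1$. This gives \eqref{eq:minor}. Cases (ii) and (iii) follow with the constant $\omega\beta$. For (iv), if $p\ge\beta\Pi$ and $p'$ preserves $\Pi$, then $p'p\ge\beta\Pi$ and $pp'\ge\beta\Pi p'=\beta\Pi$. Mixtures and compositions retain invariance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acmh}]
Condition on the trial chain as in Section~\ref{sec:setting}, and let $Q$ be the proposal kernel at a given iteration. The measure $q^*(x)\,dx\,Q(x,dz)$ is a mixture of the laws of three kinds of pair $(x,z)$, and each of these laws is symmetric.
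\begin{itemize}
\item The first kind is a pair of independent draws from $q^*$, or from $g_0$.
\item The second comes from move (a) with $x\sim\zeta_k$. Here $x$ and $z$ agree outside the block, and their blocks are conditionally independent and identically distributed.
\item The third comes from move (b) with $x\sim\zeta_k$. After an affine change making $\mu_k=0$ and $\Sigma_k=I$, the product of the two $t$ densities is proportional to
\[
\Big(\nu_k+|x|^2+\frac{|z-\rho x|^2}{1-\rho^2}\Big)^{-\nu_k/2-d}
=\Big(\nu_k+\frac{|x|^2-2\rho\,x'z+|z|^2}{1-\rho^2}\Big)^{-\nu_k/2-d}.
\]
\end{itemize}
When $x\sim\Pi$, the accepted moves therefore have the symmetric measure $\min\{r(x),r(z)\}\,q^*(x)\,dx\,Q(x,dz)$. Rejected moves lie on the diagonal, so $\Pi$ is invariant.

Next, $q^*\ge\beta_0c\,\pi$ gives $r\le1/(\beta_0c)$, so the acceptance probability is at least $\beta_0c\,r(z)$. Since $Q(x,dz)\ge\delta_*q^*(z)\,dz$, the kernel dominates $\delta_*\beta_0c\,\pi(z)\,dz$. Composition with the random walk step preserves both properties, as in Corollary~\ref{cor:mh}(iv).
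\end{proof}

\end{document}
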